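# Private Information Retrieval Over a Fading Gaussian MAC With Outdated Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lattice schemes of [1], corrected in [2], retrieve a message privately over a Gaussian Multiple Access Channel (MAC) by letting the channel cancel the unwanted messages. Under fading, their queries must be matched to the current gains. We determine the cost of privacy when only past gains are known.

The gains are Gauss–Markov with innovation variance $\sigma^2$, each server has power $P$, and the user may send adaptive queries at no cost. Let $\Gamma=\frac12\log(1+\sigma^2P)$. Let $\nu$ be the effective number of servers, which is $N/T$ when any $T<N$ of the $N$ servers may collude. If the gains change at every channel use and there are at least $\Gamma$ messages, the capacity is
$$\tfrac12\log P-\frac{\Gamma}{\nu+1}+O(\log(2+\Gamma)).$$
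The converse covers nonlinear schemes with output feedback.

On the same channel with fixed $\sigma$, one round of channel-independent queries attains only the pre-log of separation, which tends to $1-1/\nu$ as the library grows. In this limit, outdated channel knowledge is therefore worth exactly one more server. For fixed $\sigma$ and no collusion, we also find the exact pre-log with $M$ messages when $N=2$ or $N\ge2(M-1)$.

**Index Terms:** Private Information Retrieval, Multiple Access Channel, Fading, Delayed Channel State Information.

## I. Introduction

In Private Information Retrieval (PIR), a user downloads one message from replicated servers without revealing its index. Over separate links, privacy costs a fixed fraction of the rate [6]. Over a MAC it can be much cheaper, because the channel adds the answers [5].

For the Gaussian MAC, the scheme of [1], [2] is within two bits of the non-private capacity when the gains are equal. Elimelech and Cohen obtained a bounded gap under fading with known gains [3]. They also proved that, for two servers with unit gains, the price of privacy tends to one bit as the power and the library grow [4].

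These results need the gains to be known when the queries are formed. In [2, Theorem 2], the queries depend on an integer vector $\mathbf a$ that must match the effective gains $\tilde{\mathbf h}$, and the rate stays bounded in $P$ unless $a_1\tilde h_2=a_2\tilde h_1$. On a time-varying channel, the user can only match gains it has already measured.

We ask how much of the advantage over separate PIR and channel coding survives. For many messages, and gains that change at every channel use, we obtain the following pre-logs.

| Knowledge available for the queries | Pre-log |
|---|---|
| None (one round, fixed $\sigma$) | $1-1/\nu$ |
| Past gains, fixed $\sigma$ | $1-1/(\nu+1)$ |
| Past gains, $\sigma^2=P^{-\alpha}$, $0\le\alpha\le1$ | $1-(1-\alpha)/(\nu+1)$ |

The second row holds even when the past gains are independent of the current ones. If all servers but one may collude, interaction raises the pre-log from $1/N$ to $N/(2N-1)>1/2$. Over noiseless links, interaction gives no gain [7].

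Several ideas come from earlier work.

- The value of outdated channel knowledge was discovered by Maddah-Ali and Tse [9]. We use their device of fictitious, statistically equivalent outputs.
- Reusing received artificial noise as a key is due to Yang et al. [10]. Outdated and predicted gains were combined in [11].
- For exact privacy we use Shamir's sharing [13] and the band-limited densities of [14].
- The recursion over messages is that of Sun and Jafar [6], [7].

The main new tool is Lemma 2. It rests on the same fact as the aligned image sets of Davoodi and Jafar [12]: distant inputs are unlikely to produce the same output. We express this fact through a sample from the receiver's posterior, which allows it to be applied one symbol at a time under feedback.

## II. Model and Theorems

### A. System Model

Each of $N$ servers stores $M\ge2$ independent uniform messages $W=(W_1,\dots,W_M)$ of $L$ bits. Transmission takes $n$ blocks of $\tau$ channel uses. In block $t$,
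$$\mathbf y_t=\sum_{j=1}^N h_{j,t}\mathbf x_{j,t}+\mathbf z_t\in\mathbb R^\tau,\qquad h_{j,t}=\sqrt{1-\sigma^2}\,h_{j,t-1}+\sigma e_{j,t},$$
where $0<\sigma\le1$. All $h_{j,0}$, $e_{j,t}$ and noise entries are independent $\mathcal N(0,1)$. The case $\sigma=1$ is the independent block fading of [1]. The case $\tau=1$ with small $\sigma$ is a slowly drifting channel.

The user knows $\mathbf h_0$ and learns $\mathbf h_t$ at the end of block $t$. It wants $W_\theta$ and has independent private randomness $\Omega$. Superscripts denote prefixes, and $\mathbf x_t$ denotes all inputs in block $t$.

In an *interactive* scheme, the query $Q_{j,t}$ sent before block $t$ is any function of $(\theta,\Omega,\mathbf h^{t-1},\mathbf y^{t-1})$. In a *one-round* scheme, the queries depend on $(\theta,\Omega)$ only. The answer $\mathbf x_{j,t}$ is a function of $(Q_j^t,W)$, and $\sum_t\mathbb E\|\mathbf x_{j,t}\|^2\le n\tau P$. As in [1], [7], the upload is not counted.

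A *collusion pattern* $\mathcal P$ is a family of proper subsets of the servers that covers every server. Privacy requires that, for each $\mathcal T\in\mathcal P$, the law of $(Q_{\mathcal T}^n,W)$ does not depend on $\theta$. Let $T$ be the largest size of a set in $\mathcal P$. The effective number of servers [8] is
$$\nu=\max\Big\{\sum_j a_j:\ a_j\ge0,\ \sum_{j\in\mathcal T}a_j\le1\ \text{ for all }\mathcal T\in\mathcal P\Big\}>1 .$$
Thus $\nu=N$ without collusion, and $\nu=N/T$ if any $T$ servers may collude.

The rate is $L/(n\tau)$, and the error probability must vanish for every $\theta$ as $n\to\infty$. The interactive and one-round capacities are $C_{\rm int}$ and $C_{\rm one}$. Logarithms are binary, $P\ge4$, and
$$C_0=\tfrac12\log P,\qquad \Gamma=\tfrac12\log(1+\sigma^2P).$$
The capacity without privacy is $C_0+O(1)$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $N$.

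### B. Theorems

**Theorem 1:** *Let $\tau=1$ and $\nu_M=\nu\left(1+\frac{T}{M-1}\right)$. For every collusion pattern and all $M$, $\sigma$ and $P$,*
$$C_0-\frac{\Gamma}{\nu+1}-O(1)\ \le\ C_{\rm int}\ \le\ C_0-\frac{\Gamma}{\nu_M+1}+O(\log(2+\Gamma)).$$
*In particular, if $M\ge\Gamma$, then*
$$C_{\rm int}=C_0-\frac{\Gamma}{\nu+1}+O(\log(2+\Gamma)).$$
*The lower bound holds for every $\tau$.*

The scheme is in Appendix B and the converse is in Appendix C. The scheme's queries use past gains but not past outputs, and they remain private if the gains are revealed to the servers.

A weaker converse holds for blocks of any length. It identifies when a bounded gap, as in [2, Lemma 1], is possible.

**Lemma 1:** *Let $\beta=\frac1{T+1}\sum_{m=1}^{M-1}\nu^{-m}$. For every $\tau$,*
$$C_{\rm int}\le C_0-\frac{\beta}{1+\beta}\,\Gamma+O(1).$$
*Hence, for fixed $N$, the gap from the non-private capacity is bounded if and only if $\sigma^2P$ is bounded.*

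The proof is in Appendix C. For small libraries, the user can gain more by also hiding the transmission schedule.

**Theorem 2:** *Fix $N$, $M$ and $\sigma$, and assume no collusion. Then*
$$\lim_{P\to\infty}\frac{C_{\rm int}}{C_0}=
\begin{cases}
\dfrac{2^M}{3\cdot2^{M-1}-1}, & N=2,\ \text{any }\tau,\\[3mm]
\dfrac{NM}{NM+M-1}, & N\ge2(M-1),\ \tau=1.
\end{cases}$$

The proof is in Appendix D. The last theorem, proved in Appendix E, shows that these gains require interaction.

**Theorem 3:** *Let $\tau=1$. For every collusion pattern,*
$$C_{\rm one}=\Big(1+\frac1\nu+\dots+\frac1{\nu^{M-1}}\Big)^{-1}C_0+O(\log\log P),$$
*where the constant depends on $N$, $M$ and $\sigma$.*

The coefficient is the PIR capacity of noiseless separate links [6], [8]. Thus separation attains the optimal one-round pre-log.

Three limitations remain. The sharp converse in Theorem 1 is proved only for $\tau=1$. Outside the cases of Theorem 2, our interactive bounds need not meet at a fixed $M$. Finally, our queries are large tables, and we do not try to shorten them.

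## Appendix A: The Gain and the Loss Explained

**Example 1:** Let $N=M=2$ and ignore noise and power. Write $a_i$ for symbols of the desired message and $b_i$ for symbols of the other. In three randomly ordered slots, the user receives
$$a_1,\qquad a_2,\qquad b_0=h_1b_1+h_2b_2,$$
where server $j$ sends $a_j$ and $b_j$. The user then knows the combination $b_0$, which is new to both servers. It asks server 1 for $a_3+b_0$ and server 2 for $a_4+b_0$. Four symbols arrive in five slots, against two in three for separation.

So one wasted slot creates a key that every server can use once. The converse shows that, for large libraries, it cannot do more. We first collect the tools. Differential entropy is denoted by $\mathsf h$, and $B=\log(1/\sigma)$.

### A. Basic Facts

*Packing and covering.* By rational linear programming duality, there is an integer $K\ge1$ for which the following exist:

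- integers $n_j\ge0$ with $\sum_jn_j=\nu K$ and $\sum_{j\in\mathcal T}n_j\le K$ for every $\mathcal T\in\mathcal P$;
- a list $\mathcal T_1,\dots,\mathcal T_{\nu K}$ of sets in $\mathcal P$ in which each server appears at least $K$ times.

We write $\operatorname{avg}_{\mathcal T}$ for the average over this list.

*A band-limited density.* Let $f(v)$ be the density proportional to $(\sin(\pi v/2)/v)^4$. It has mean zero and variance $3/\pi^2<1$, and its characteristic function vanishes for $|\omega|\ge2\pi$. Taking Fourier coefficients gives
$$v\sim f,\quad |c|\ge1\quad\Longrightarrow\quad cv \bmod 1\ \text{ is uniform on }[0,1).\tag{1}$$

*Quantization.* Let $k\ge0$ be any integer random variable with finite mean, and let $\boldsymbol\xi=\lfloor2^{-k}\sigma\mathbf x_t\rfloor$ entrywise. The $i$th entry of $2^{-k}\sigma\mathbf y_t-\sum_jh_{j,t}\boldsymbol\xi_j$ has absolute value at most $\|\mathbf h_t\|_1+|z_{t,i}|$. Therefore
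$$\mathsf h(\mathbf y_t\mid\mathbf h_t,k,\boldsymbol\xi)\le\tau(\mathbb Ek+B)+O(\tau).\tag{2}$$
If $\mathbf z_t$ is independent of $(\mathbf x_t,\mathbf h_t,U)$, it follows that
$$I(\mathbf x_t;\mathbf y_t|\mathbf h_t,U)+H(k,\boldsymbol\xi|\mathbf y_t,\mathbf h_t,U)\le H(k,\boldsymbol\xi|U)+\tau(\mathbb Ek+B)+O(\tau).\tag{3}$$
Indeed, the left side equals $H(k,\boldsymbol\xi|\mathbf h_t,U)+\mathsf h(\mathbf y_t|k,\boldsymbol\xi,\mathbf h_t,U)-\mathsf h(\mathbf z_t)$.

### B. The Posterior Sample

The next lemma says that the receiver can be uncertain about the inputs at scale $2^k/\sigma$ only if the output carries about $k$ bits about them.

**Lemma 2:** *Consider $b$ channel uses with $\tau=1$. Let $X=(\mathbf x_1,\dots,\mathbf x_b)$ be finitely valued and independent of the gains and noise. Suppose the gains are jointly Gaussian, and each $\mathbf h_t$ has conditional covariance at least $\sigma^2I$ given the earlier gains. Let $X'$ be a conditionally independent copy of $X$ given $(\mathbf y,\mathbf h)$, and put*
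$$k_t=\big\lceil\log(1+\sigma\|\mathbf x_t-\mathbf x_t'\|)\big\rceil,\qquad\boldsymbol\xi_t=\lfloor2^{-k_t}\sigma\mathbf x_t\rfloor.\tag{4}$$
*Then*
$$I(X;X')+\sum_t\mathbb Ek_t\le I(X;\mathbf y|\mathbf h)+3b.$$
*Moreover, $\boldsymbol\xi_t$ takes at most $3^N$ values given $(\mathbf x'_t,k_t)$.*

*Proof:* Let $p$ be the mass function of $X$ and $p_2$ that of $(X,X')$. The law of $(X,X',\mathbf h,\mathbf y)$ is
$$p(X)p(X')\,\frac{p(\mathbf y|\mathbf h,X)\,p(\mathbf y|\mathbf h,X')}{p(\mathbf y|\mathbf h)}\,\mathbb P(d\mathbf h)\,d\mathbf y .$$
Define $\psi(X,X')=\iint p(\mathbf y|\mathbf h,X)p(\mathbf y|\mathbf h,X')\,d\mathbf y\,\mathbb P(d\mathbf h)$. Then
$$\mathbb E\left[\frac{p(\mathbf y|\mathbf h)\,p_2(X,X')}{p(X)p(X')\,\psi(X,X')}\right]=\sum_{X,X'}p_2(X,X')=1 .$$
Jensen's inequality gives
$$I(X;X')-\mathbb E\log\psi\le\mathsf h(\mathbf y|\mathbf h)=I(X;\mathbf y|\mathbf h)+\tfrac b2\log(2\pi e).$$

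For fixed arguments, $\psi$ is the density at the origin of the Gaussian vector with entries $\langle\mathbf h_t,\mathbf x_t-\mathbf x'_t\rangle+z_t-z_t'$, where $z'$ is fresh noise. Given the earlier entries, entry $t$ has variance at least $w_t=2+\sigma^2\|\mathbf x_t-\mathbf x'_t\|^2$. Hence $\psi\le\prod_t(2\pi w_t)^{-1/2}$.

The first claim follows from $k_t\le\frac12\log w_t+\frac32$. The second follows from $\sigma\|\mathbf x_t-\mathbf x_t'\|<2^{k_t}$. ∎

In our applications, $\mathbf x_t'$ has the same law as $\mathbf x_t$. The power constraint and Jensen's inequality then give $\sum_{t\le n}\mathbb Ek_t\le n\Gamma+O(n)$. Since $H(k)\le\log(1+\mathbb Ek)+2$,
$$\sum_{t\le n}H(k_t)=O(n\ell),\qquad\ell=\log(2+\Gamma).\tag{5}$$

## Appendix B: Proof of the Lower Bound in Theorem 1

*Proof:* It suffices to treat $\tau=1$. For larger $\tau$, cut each message into $\tau$ packets and apply the same queries to packet $i$ in coordinate $i$ of every block.

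We first describe a dealer who knows the past gains and chooses all $N$ inputs. The dealer conveys a secret while hiding it from the inputs of each colluding set. We then turn the dealer into a PIR scheme.

### A. The Dealer

Put $A=\sqrt P/2$, $\delta=\max(\sigma,1/A)$ and $q=\lceil A\delta\rceil$. Then $\log(A\delta)=\Gamma+O(1)$.

In a given slot, let $h_j$ be the current gain, $g_j$ the previous gain, and $\mu=\min_j|g_j|$. Define $c_j$ by $h_j/g_j=1+\delta c_j$. The variable $c_jg_j=(h_j-g_j)/\delta$ is Gaussian with variance at most $2$.

By *shares* of $s\in[0,1)$ we mean $u_1,\dots,u_N\in[0,1)$ drawn uniformly subject to $\sum_ju_j=s \bmod 1$. Any $N-1$ shares are independent and uniform, whatever $s$ is.

A frame has $K$ key slots followed by $\nu K$ payload slots. The secret $\mathbf s$ consists of independent uniform symbols in $[0,1)$: one symbol $s_i$ for each key slot and two symbols $s_p',s_p''$ for each payload slot.

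*Key slot $i$.* Draw shares $u_j$ of $s_i$ and independent $v_j\sim f$. Server $j$ sends $A\mu(u_j+\delta v_j)/g_j$. The output satisfies
$$\frac{y}{A\mu}=\sum_ju_j+\delta\Theta+\frac z{A\mu},\qquad\Theta=\sum_jc_ju_j+\sum_j\frac{h_j}{g_j}v_j .\tag{6}$$
After learning the gains, the dealer computes
$$\kappa_i=\Theta\cdot\max_j|g_j/h_j|\ \bmod1.$$

*Payload slot $p\in\{1,\dots,\nu K\}$.* Server $j$ owns $n_j$ of these slots. Put
$$S_p=s'_p+\sum_{i=1}^Kp^{\,i-1}\kappa_i\ \bmod1,$$
and draw shares $u_j$ of $s''_p$. Every server $j$ sends $\mu u_j/(\delta g_j)$, and the owner $o$ adds $A\lfloor qS_p\rfloor/q$. The output is
$$y=\frac{h_oA}{q}\lfloor qS_p\rfloor+\frac\mu\delta\Big(\sum_ju_j+\delta\sum_jc_ju_j\Big)+z.\tag{7}$$

Every input has second moment at most $4A^2=P$ and depends only on past gains.

### B. Secrecy

Fix all gains, the secret, and $\mathcal T\in\mathcal P$. The shares and the $v_j$ belonging to $\mathcal T$ have a law that does not depend on the secret.

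Each $\kappa_i$ contains a term $cv_j$ with $j\notin\mathcal T$ and $|c|\ge1$. By (1), the keys are independent and uniform, and they are independent of the variables just listed.

The set $\mathcal T$ owns at most $K$ payload slots. The corresponding rows $(1,p,\dots,p^{K-1})$ are linearly independent. An integer matrix with independent rows maps the uniform law on a torus to the uniform law. Hence these $S_p$ are also independent and uniform.

Thus, given the gains, the law of the inputs of $\mathcal T$ does not depend on $\mathbf s$.

### C. Rate

Say that a variable is *known to precision $\eta$* if it has an estimate whose mean squared error, given the gains, is at most $\eta^2\Phi$, where $\mathbb E\log(1+\Phi)=O(1)$. Symbols in $[0,1)$ are estimated modulo 1.

By the maximum entropy bound, a symbol known to precision $\eta$ has conditional differential entropy at most $\log\eta+O(1)$. An integer known to precision $1$ has conditional entropy $O(1)$. Every $\Phi$ below is bounded by a polynomial in $|g_j|^{\pm1}$, $|h_j|^{\pm1}$ and $|c_jg_j|$, so it meets the requirement.

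Let $Z$ consist of the integers $\sum_ju_j-s_i$ from the key slots and the integers $\lfloor qS_p\rfloor$. The former take at most $N$ values each. The latter are known to precision $1$ by (7). Revealing $Z$ therefore adds only $O(1)$ bits to the outputs and gains. Given $Z$, the following hold in order.

1. Each $s_i$ is known to precision $\delta$, by (6) and $1/A\le\delta$.
2. Each $s_p''$ is known to precision $\delta$, by (7).
3. Given also the $s_i$, each key is known to precision $1/(A\delta)$, by (6). Each $S_p$ is known to within $1/q$. Hence each $s_p'$ is known to precision $1/(A\delta)$.

Since $\mathsf h(\mathbf s)=0$, the chain rule gives
$$I(\mathbf s;\text{outputs}\mid\text{gains})\ge(K+\nu K)\log\frac1\delta+\nu K\log(A\delta)-O(1).$$
Per slot, this is
$$\log A-\frac{\log(A\delta)}{\nu+1}-O(1)=C_0-\frac\Gamma{\nu+1}-O(1).\tag{8}$$

### D. From the Dealer to Queries

The user draws a random codebook that assigns to each message value $w$ a sequence $\mathbf s(w)$ of independent uniform secrets, one per frame. For every possible library $\mathbf w=(w_1,\dots,w_M)$, it runs an independent dealer with secrets $\mathbf s(w_\theta)$.

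The query $Q_{j,t}$ is the table that lists, for each $\mathbf w$, the input that dealer assigns to server $j$ in slot $t$. The server transmits the entry indexed by the true library.

Given the gains and the codebook, the rows seen by $\mathcal T$ are independent across $\mathbf w$. By part B, their common law depends on neither $\theta$ nor the codebook. The queries are also independent of $W$, so the scheme is private.

The user observes the dealer's channel with input $\mathbf s(W_\theta)$. Given the gains, this channel is memoryless across frames. The gains are stationary, ergodic and known to the decoder. The random coding theorem therefore gives the rate (8). ∎

## Appendix C: Proof of the Upper Bounds in Theorem 1 and Lemma 1

*Proof:* Fix a reliable private sequence of schemes. Fano terms are $o(n)$ and are absorbed in $O(n\tau)$. Define
$$L'=L-n\tau B,\qquad r=\max_\theta I(W;\mathbf y^n,\mathbf h^n\mid\Omega,W_\theta),$$
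where each term of the maximum is evaluated under demand $\theta$. Also define
$$V_{\mathcal T}=\big(Q^n_{\mathcal T},\lfloor\sigma\mathbf x^n_{\mathcal T}\rfloor\big),\qquad D_m=\operatorname{avg}_{\mathcal T}I(W;V_{\mathcal T}\mid W_1^m).$$
By privacy, $D_m$ does not depend on the demand. Clearly $D_M=0$.

### A. The Total Information

By Cauchy–Schwarz, $\mathbf y_t/\sqrt{1+\|\mathbf h_t\|^2}$ has second moment at most $\tau+\sum_j\mathbb E\|\mathbf x_{j,t}\|^2$. The Gaussian entropy bound and Jensen's inequality give
$$I(W;\mathbf y^n,\mathbf h^n|\Omega)\le\sum_t\big[\mathsf h(\mathbf y_t|\mathbf h_t)-\mathsf h(\mathbf z_t)\big]\le n\tau C_0+O(n\tau).$$
By Fano's inequality,
$$L+r\le n\tau C_0+O(n\tau).\tag{9}$$
If $\sigma^2P<1$, then $\Gamma<\frac12$ and (9) already proves both bounds. Assume from now on that $\sigma^2P\ge1$, so that $C_0-B=\Gamma+O(1)$.

### B. A Genie

After block $t$, let a genie output a discrete variable $\Xi_t$. It may depend on $W$, $\Omega$, everything observed so far, and fresh randomness. It does not affect the scheme. Put $G_t=(\mathbf h_t,\mathbf y_t,\Xi_t)$ and $G_0=\mathbf h_0$.

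The input $\mathbf x_t$ is a function of $(W,\Omega,G^{t-1})$, and $(\mathbf e_t,\mathbf z_t)$ is independent of this triple. Hence, if $U$ consists of $\Omega$ and some of the messages,
$$I(W;G^n|U)=\sum_t\Big[I(\mathbf x_t;\mathbf y_t|\mathbf h_t,G^{t-1},U)+I(W;\Xi_t|\mathbf y_t,\mathbf h_t,G^{t-1},U)\Big].\tag{10}$$
Removing $\Xi^{t-1}$ and undesired messages from the conditioning can only increase the differential entropy of $\mathbf y_t$. So, if $U$ contains the desired message,
$$\sum_tI(\mathbf x_t;\mathbf y_t|\mathbf h_t,G^{t-1},U)\le r.\tag{11}$$

Write $U_m=(\Omega,W_1^m)$. Consider any genie of the form $\Xi_t=(k_t,\boldsymbol\xi_t)$, with integer $k_t\ge0$ and $\boldsymbol\xi_t=\lfloor2^{-k_t}\sigma\mathbf x_t\rfloor$. Let $Z_{\mathcal T}=(Q_{\mathcal T}^n,k^n,\boldsymbol\xi_{\mathcal T}^n)$.

The queries up to time $t$ are functions of $(G^{t-1},\Omega)$. Shearer's inequality therefore gives
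$$H(\boldsymbol\xi_t|k_t,G^{t-1},U_{m-1})\le\nu\operatorname{avg}_{\mathcal T}H(\boldsymbol\xi_{\mathcal T,t}\mid Q^t_{\mathcal T},k^t,\boldsymbol\xi_{\mathcal T}^{t-1},W_1^{m-1}).$$
Since $\boldsymbol\xi_{\mathcal T,t}$ is a function of $(W,Q_{\mathcal T}^t,k_t)$, each entropy on the right is a term of the chain rule for $I(W;Z_{\mathcal T}|W_1^{m-1})$. Together with (3) and (10), this yields
$$I(W;G^n|U_{m-1})\le\nu\operatorname{avg}_{\mathcal T}I(W;Z_{\mathcal T}|W_1^{m-1})+\sum_t\big[H(k_t)+\tau\mathbb Ek_t\big]+n\tau B+O(n\tau).\tag{12}$$
Under demand $m$, Fano's inequality gives
$$I(W;G^n|U_{m-1})\ge L+I(W;G^n|U_m)-o(n).\tag{13}$$
Finally, $Z_{\mathcal T}$ is a function of $(G^n,\Omega)$, and $\Omega$ is independent of $W$. Thus
$$I(W;Z_{\mathcal T}|W_1^m)\le I(W;G^n|U_m).\tag{14}$$

### C. Two Inequalities for Every $\tau$

First take $k_t=0$, so that $Z_{\mathcal T}=V_{\mathcal T}$. Equations (12)–(14) give
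$$\nu D_{m-1}\ge L'+D_m-O(n\tau),\qquad1\le m\le M.\tag{15}$$

Next take demand 1 and the genie $\Xi_t=\lfloor\sigma\mathbf x_{\mathcal T,t}\rfloor$. Condition on $(G^{t-1},U_1)$. For each $j\in\mathcal T$, form a fictitious output $\mathbf y^{(j)}_t$ by replacing $e_{j,t}$ with an independent copy $e'_{j,t}$ and using fresh noise.

Given the inputs and all gains, the real and fictitious outputs are independent. Each is equally informative about $\mathbf x_t$. Together they therefore carry at most $(T+1)I(\mathbf x_t;\mathbf y_t|\mathbf h_t)$ bits about it.

The ratio $(\mathbf y_t^{(j)}-\mathbf y_t)/(e'_{j,t}-e_{j,t})$ estimates $\sigma\mathbf x_{j,t}$ with error variance $2/(e'_{j,t}-e_{j,t})^2$ per entry. The logarithm of one plus this variance has bounded mean. So these outputs and gains leave only $O(\tau)$ bits of entropy in $\Xi_t$.

Term $t$ of (10) equals $I(\mathbf x_t;\mathbf y_t,\Xi_t|\mathbf h_t,G^{t-1},U_1)$. It is thus at most $(T+1)I(\mathbf x_t;\mathbf y_t|\mathbf h_t,G^{t-1},U_1)+O(\tau)$. Since $V_{\mathcal T}$ is a function of $(G^n,\Omega)$, (11) gives
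$$D_1\le(T+1)r+O(n\tau).\tag{16}$$

Iterating (15), whose errors form a convergent geometric series, and applying (16), we obtain
$$r\ge\beta L'-O(n\tau).\tag{17}$$

### D. The Sharp Inequality for $\tau=1$

Take demand $m$. After slot $t$, the genie draws $\mathbf x'_t$ from the conditional law of $\mathbf x_t$ given $(y_t,\mathbf h_t,G^{t-1},U_m)$. It outputs $(k_t,\boldsymbol\xi_t)$ as in (4). Put
$$\rho_t=I(\mathbf x_t;y_t|\mathbf h_t,G^{t-1},U_m).$$

Given $(G^{t-1},U_m)$, the input is finitely valued and independent of $\mathbf h_t$, which is Gaussian with covariance $\sigma^2I$. Lemma 2 with $b=1$ gives $\mathbb Ek_t\le\rho_t+3$. By (10),
$$I(W;G^n|U_m)\ge\sum_t\rho_t\ge\sum_t\mathbb Ek_t-3n.\tag{18}$$

By construction, $\mathbf x_t'$ is independent of $W$ given $(y_t,\mathbf h_t,G^{t-1},U_m)$. Consequently
$$I(W;\Xi_t|y_t,\mathbf h_t,G^{t-1},U_m)\le H(\Xi_t|\mathbf x_t')\le H(k_t)+N\log3 .$$
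By (5), (10) and (11),
$$I(W;G^n|U_m)\le r+O(n\ell).\tag{19}$$

Now combine (12), (13) and (18). The terms $\sum_t\mathbb Ek_t$ cancel, leaving
$$L'\le\nu\operatorname{avg}_{\mathcal T}\Big[I(W_m;Z_{\mathcal T}|W_1^{m-1})+I(W;Z_{\mathcal T}|W_1^m)\Big]+O(n\ell).$$
The second term in brackets is at most $r+O(n\ell)$, by (14) and (19).

For the first term, note that $\lfloor2^{-k}a\rfloor=\lfloor2^{-k}\lfloor a\rfloor\rfloor$. So $Z_{\mathcal T}$ is a function of $(V_{\mathcal T},k^n)$, and the average of the first term is at most $D_{m-1}-D_m+H(k^n)$. Therefore
$$D_{m-1}-D_m\ge\frac{L'}\nu-r-O(n\ell).\tag{20}$$

Sum (20) over $m=2,\dots,M-1$, and add $D_{M-1}\ge L'/\nu-O(n)$ from (15). By (16),
$$(T+1)r\ge(M-1)\frac{L'}\nu-(M-2)r-O(Mn\ell).$$
Dividing by $M+T-1$ gives
$$r\ge\frac{L'}{\nu_M}-O(n\ell).\tag{21}$$

### E. Conclusion

By (9), $L'+r\le n\tau(C_0-B)+O(n\tau)$. A bound $r\ge\gamma L'-n\tau\varepsilon$ therefore implies
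$$\frac L{n\tau}\le B+\frac{C_0-B}{1+\gamma}+\varepsilon+O(1)=C_0-\frac\gamma{1+\gamma}\Gamma+\varepsilon+O(1).$$
Equation (17) gives the bound in Lemma 1. Its last statement follows from this bound and the lower bound of Theorem 1.

Equation (21) gives the upper bound in Theorem 1. The two coefficients of $\Gamma$ there differ by $O(1/M)$, which proves the statement for $M\ge\Gamma$. ∎

## Appendix D: Proof of Theorem 2

*Proof:* For fixed $\sigma$, we have $\Gamma/C_0\to1$. The converse for $N=2$ is Lemma 1 with $\beta=(1-2^{1-M})/2$. The converse for $N\ge2(M-1)$ is Theorem 1 with $\nu_M=NM/(M-1)$.

For achievability we may again take $\tau=1$. This time, a server must not be able to tell key slots from payload slots.

### A. The Two Kinds of Slots

Let $A=\sqrt{P/M}$. Every query consists of a *support* $J\subseteq\{1,\dots,M\}$ and a real table $v_m(\cdot)$ for each $m\in J$. The server sends $A\sum_{m\in J}v_m(W_m)$.

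In a *key slot*, server $j$ has a support $J_j\not\ni\theta$ and fresh tables with independent entries of density $f$. Every message that occurs in the slot occurs at two or more servers. Afterwards, with $\mu=\min_j|h_j|$, the user computes
$$\kappa_m(\cdot)=\sum_{j:\,m\in J_j}\frac{h_j}\mu\,v_{j,m}(\cdot)\ \bmod1.$$
By (1), given the gains, these tables have independent uniform entries and are independent of the key-slot tables of any one server. Modulo 1, the output satisfies
$$\frac{y}{A\mu}=\sum_m\kappa_m(W_m)+\frac{z}{A\mu}.$$

In a *payload slot*, a single server transmits. The slot may use one earlier key slot, and its support consists of $\theta$ and the messages of that key slot. Its tables are prescribed modulo 1. They equal $\kappa_m$ for $m\neq\theta$, and a fresh uniform table $s$ for $m=\theta$.

Each residue $a\in[0,1)$ is lifted independently to $a+i$, $i\in\mathbb Z$, with probability $f(a+i)$. These probabilities sum to one by (1), and a uniform residue lifts to a variable of density $f$.

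By scaling the two outputs and subtracting modulo 1, the user obtains $s(W_\theta)$ plus noise. Given the gains, this noise is Gaussian with variance at most $A^{-2}(h_o^{-2}+\mu^{-2})$, where $h_o$ is the gain of the transmitting server. The tables $s$ form a random codebook. As in Appendix B, coding over frames yields $C_0-O(1)$ bits per payload slot, with a constant that depends on $N$ and $M$.

Suppose each server uses each key slot at most once. Given the gains and the schedule, all table entries seen by one server are then independent with density $f$. The power constraint follows. Privacy follows if the server's sequence of supports has a law that does not depend on $\theta$.

### B. The Schedule for $N=2$

We give the schedule for any $N$. It spreads the subset queries of [2] over time. A frame has rounds $k=1,\dots,M$. Round $k$ contains the following slots, in uniformly random order:

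- for each $k$-set $J\not\ni\theta$, one key slot in which every server has support $J$;
- for each $k$-set $J\ni\theta$ and each server, one payload slot that uses the key slot of $J\setminus\{\theta\}$, with no key if $k=1$.

In round $k$, a server sees every $k$-set once, at uniformly random distinct positions. The scheme is therefore private.

A frame has $N2^{M-1}$ payload slots and $2^{M-1}-1$ key slots. For $N=2$ this gives the stated pre-log.

### C. The Schedule for $N\ge2(M-1)$

Split the servers into $M-1$ groups of size at least two. Index the groups and the undesired messages by the integers modulo $M-1$. The first round contains the following slots, in uniformly random order:

- $M-1$ key slots, where in slot $i$ the support of group $g$ is the single undesired message $i+g$;
- one payload slot with support $\{\theta\}$ for each server.

In the second round, each server has $M-1$ payload slots at fixed positions, one for each key slot. All of them have full support.

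In the first round, a server sees each singleton once, at uniformly random distinct positions. The supports in the second round do not depend on $\theta$. The scheme is therefore private. A frame has $NM$ payload slots and $M-1$ key slots, as required. ∎

## Appendix E: Proof of Theorem 3

*Proof:* Here constants may depend on $N$, $M$ and $\sigma$, so $B=O(1)$ and $\ell=O(\log\log P)$.

Over noiseless separate links, the PIR capacity under the pattern $\mathcal P$ is $(1+\nu^{-1}+\dots+\nu^{-(M-1)})^{-1}$ desired bits per downloaded bit [8]. Send the answers by time division, at the ergodic rate $\mathbb E\frac12\log(1+h^2P)=C_0-O(1)$. This proves achievability.

For the converse, fix $m$ and put $U=(\Omega,W_1^m)$ and $U_{\mathcal T}=(Q_{\mathcal T},W_1^m)$. Let $X$ be the array of all inputs, and let $I_\theta=I(X;\mathbf y|\mathbf h,U)$ under demand $\theta$. We claim that, for any two demands,
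$$I_{\theta'}\le\nu I_\theta+O(n\ell).\tag{22}$$

### A. Descriptions Under Demand $\theta$

Apply Lemma 2 given $U$, with $b=n$, to obtain $X'$, $\mathbf k$ and $\boldsymbol\xi$. The inputs $X_{\mathcal T}$ are independent of $\Omega$ given $U_{\mathcal T}$. Hence
$$\begin{aligned}
H(\boldsymbol\xi_{\mathcal T}|\mathbf k,U_{\mathcal T})&\le I(X_{\mathcal T};\mathbf k,\boldsymbol\xi_{\mathcal T}|U_{\mathcal T})\\
&\le I(X_{\mathcal T};\mathbf k,\boldsymbol\xi_{\mathcal T}|U)\\
&\le I(X;X'|U)+H(\mathbf k)+nN\log3 .
\end{aligned}$$
By Lemma 2 and (5),
$$H(\boldsymbol\xi_{\mathcal T}|\mathbf k,U_{\mathcal T})+\sum_t\mathbb Ek_t\le I_\theta+O(n\ell).\tag{23}$$

### B. Transfer to Demand $\theta'$

By privacy, $(X_{\mathcal T},U_{\mathcal T})$ has the same law under both demands. Under $\theta'$, for each set $\mathcal T_i$ in the covering list, independently draw $\mathbf k^{(i)}$ from the conditional law of $\mathbf k$ given $(X_{\mathcal T_i},U_{\mathcal T_i})$ found in part A. Then (23) holds for each $i$, with $\mathbf k^{(i)}$ and the corresponding quantized inputs $\boldsymbol\xi^{(i)}_{\mathcal T_i}$.

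Let $\mathbf K$ be the collection of all $\mathbf k^{(i)}$. By (5), $H(\mathbf K)=O(n\ell)$.

Fix a value of $\mathbf K$. For a set $\mathcal E$ of triples $(j,t,u)$ with integer $u\ge0$, let $\varphi(\mathcal E)$ be the joint entropy of the variables $\lfloor2^{-u}\sigma x_{j,t}\rfloor$, given $U$ and this value. The function $\varphi$ is nonnegative, monotone and submodular. Put
$$\mathcal E_i=\{(j,t,u):\ j\in\mathcal T_i,\ u\ge k_t^{(i)}\},$$
and let $\mathcal F_s$ be the set of triples that lie in at least $s$ of the $\mathcal E_i$. Repeatedly replacing two sets by their union and intersection gives
$$\sum_{s=1}^K\varphi(\mathcal F_s)\le\sum_i\varphi(\mathcal E_i).$$

For $1\le s\le K$, let $\bar k_{s,t}$ be the $s$th largest of the numbers $k_t^{(i)}$, and put $\bar{\boldsymbol\xi}_s=(\lfloor2^{-\bar k_{s,t}}\sigma\mathbf x_t\rfloor)_t$. At most $s-1$ indices have $k_t^{(i)}>\bar k_{s,t}$, and each server lies in at least $K$ sets. So $(j,t,\bar k_{s,t})\in\mathcal F_{K-s+1}$ for all $j$ and $t$. Averaging over $\mathbf K$,
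$$\sum_{s=1}^KH(\bar{\boldsymbol\xi}_s|\mathbf K,U)\le\sum_iH(\boldsymbol\xi^{(i)}_{\mathcal T_i}|\mathbf k^{(i)},U_{\mathcal T_i}).$$
Also, $\sum_{s=1}^K\bar k_{s,t}\le\sum_ik_t^{(i)}$.

For each $s$, revealing $(\mathbf K,\bar{\boldsymbol\xi}_s)$ and applying (2) in every slot gives
$$I_{\theta'}\le H(\mathbf K)+H(\bar{\boldsymbol\xi}_s|\mathbf K,U)+\sum_t\mathbb E\bar k_{s,t}+O(n).$$
Sum over $s$, and apply (23) to each of the $\nu K$ sets. This proves (22).

### C. The Recursion

Let $r_m=I(W;\mathbf y|\mathbf h,\Omega,W_1^m)$ under demand $m$, so that $r_M=0$. Apply (22) with $\theta=m$ and $\theta'=m+1$. By Fano's inequality,
$$\nu r_m\ge L+r_{m+1}-O(n\ell).$$
Hence $r_1\ge L\sum_{m=1}^{M-1}\nu^{-m}-O(n\ell)$. Since $L+r_1\le nC_0+O(n)$ by (9), the theorem follows. ∎
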